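# Blind Quantized Radio Map Estimation in Polynomial Time: A Square-Root Law in the Number of Emitters

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Spectrum cartography* (SC) reconstructs a space–frequency power map from the reports of scattered sensors. Under the *block-term tensor decomposition* (BTD) model, the map is known to be recoverable from quantized reports, but the guarantee concerns the global solution of a nonconvex problem. This work asks how many randomly placed sensors an *efficient* algorithm needs. Consider an $n\times n$ grid and $R$ emitters with unknown spectra and rank-$L$ spatial loss fields. For incoherent, well-conditioned spatial factors, we give a polynomial-time algorithm that uses $n(L+\sqrt{RL})$ sensors up to logarithmic factors, although a single frequency slab can have order $nRL$ degrees of freedom. The algorithm also separates the emitters. Without a limit on computation, about $nL$ sensors are necessary and sufficient. The extra term $n\sqrt{RL}$ is matched by a reduction from a detection problem, for which we prove a low-degree lower bound.

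**Index Terms**—Radio map estimation, block-term tensor decomposition, fiber sampling, dithered quantization, statistical–computational gap.

## I. Introduction

A radio map records the received power at every location and frequency. A sensor observes the whole spectrum at one location, that is, one *fiber* of the map. The cost of an SC system is therefore governed by the number of fibers it needs.

Provable SC rests on a factorization of the map into the *spatial loss fields* (SLFs) and *power spectral densities* (PSDs) of the emitters. Low-rank SLFs give the BTD model [2], and learned SLFs give the models of [3], [4]. Timilsina, Shrestha and Fu [1] brought quantization into this theory. They bounded the error of the maximum likelihood estimator for randomly placed sensors and unknown PSDs.

**Challenges.** The guarantee in [1] applies to a global optimizer, which the accompanying descent algorithm is not known to find. If the PSDs were known and linearly independent, the problem would split into $R$ matrix completions, each needing about $nL$ sensors. If they are unknown, one can complete each frequency slab separately, but a slab can have rank $RL$ and then needs about $nRL$ sensors. The cost of efficient blind recovery lies somewhere in this range.

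**Contributions.** We locate that cost.

- **An Efficient Blind Algorithm.** About $n(L+\sqrt{RL})$ sensors with quantized reports suffice to estimate the map, the PSDs and the centered SLFs in polynomial time (Theorem 1). The PSDs may overlap on every bin, and the SLFs may be nonnegative. For $R\le L$, not knowing the PSDs costs only logarithmic factors.
- **Matching Limits.** Without computational constraints, the requirement is about $nL$ sensors. An efficient estimator using polynomially fewer than $n\sqrt{RL}$ would solve a detection problem on which all low-degree tests fail (Theorem 2).

**Notation.** For a tensor $\mathcal X$, write $\mathcal X[w]=\sum_kw_k\mathcal X(:,:,k)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the nuclear norm. The max-norm $\|M\|_{\max}$ is the minimum, over $M=PQ^\top$, of the product of the largest row norms of $P$ and $Q$. Let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $\mathbb A=\{u\mathbf 1^\top+\mathbf 1v^\top\}$ be the space of additive matrices. A matrix is *centered* if $M=HMH$.

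The parameters $\chi$ and $\mu$ are defined in Assumption 1. Each occurrence of $\kappa$ is a sufficiently large constant depending only on $\chi$, and $\lesssim,\asymp,O(\cdot)$ hide such constants. The relation $\lessapprox$ also hides a fixed power of $\mu\log n$.

## II. Background

### A. Problem Setup

The region is an $n\times n$ grid with $K$ frequency bins. The BTD model is
$$
\mathcal X=\sum_{r=1}^RS_r\circ c_r,\qquad S_r=\frac{A_rB_r^\top}{\sqrt L},\qquad A_r,B_r\in\mathbb R^{n\times L}.
$$
Put $A=[A_1,\dots,A_R]$, $B=[B_1,\dots,B_R]$ and $C=[c_1,\dots,c_R]$. All three are unknown. As in [1], the sensor locations $\omega_t=(i_t,j_t)$, $t\le N$, are independent and uniform.

### B. Prior Works on Provable SC and Fiber Sampling

Quantized SC with known PSDs was studied in [5]. The blind guarantees in [1], [3] assume global optimization, and those in [4] assume an accurate posterior sampler. Zhang et al. [2] obtain identifiability from few sensors under designed patterns that contain fully observed subtensors.

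The closest algorithmic work is that of Sørensen and De Lathauwer [7]. For $L=1$ and exact data, they reduce decomposition from fibers to an eigenvalue problem under algebraic rank conditions, using fully observed $2\times2$ submatrices. Efficient tensor completion results such as [8] sample individual entries independently. We know of no earlier polynomial-time guarantee for noisy, randomly placed BTD fibers whose sensor count is sublinear in $R$.

### C. Challenges: Unmixing Before Completing

The reports reveal the span of the SLFs on the sampled cells. One must find the rank-$L$ members of this span, although its typical members cannot be completed. Testing the rank through minors requires fully observed $(L+1)\times(L+1)$ submatrices, which a sparse random pattern lacks when $L$ is large.

## III. Proposed Approach

### A. Sensing and Quantization

The fusion center receives
$$
y_t=\mathcal X(\omega_t,:)+\mathcal E(\omega_t,:)+q_t ,
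$$
where $\mathcal E$ is a fixed residual field, such as small-scale fading, and $q_t$ is the quantization error.

For readings in $[0,\alpha]$ and $b$ bits per bin, let $\Delta=\alpha/(2^b-1)$. A reading $x$ is reported as $\Delta\lfloor x/\Delta+u\rfloor$, with an independent dither $u$ uniform on $[0,1]$. The error is then unbiased and $\Delta/2$-sub-Gaussian. We use this quantizer instead of the Gaussian quantizer of [1] because our statistics need unbiased reports.

We split the sensors into batches of size $m$ and put $d=m/n$. For scalars or vectors $z_t$ attached to a batch, define
$$
\mathsf S(z)=\frac1d\sum_t(e_{i_t}e_{j_t}^\top)\circ z_t .
$$
Its expectation at a cell $\omega$ is $\mathbb E[z_t\mid\omega_t=\omega]/n$.

### B. The Four-Cycle Statistic

For tensors $\mathcal P,\mathcal Q$ with slabs $P_k,Q_l$, let $\Psi(\mathcal P,\mathcal Q)$ be the matrix whose column $(k,l)$ is $\mathrm{vec}(P_kQ_l^\top)$. From four independent sampled tensors we form
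$$
\widehat\Phi=\Psi(\mathcal Z_1,\mathcal Z_2)^\top\Psi(\mathcal Z_3,\mathcal Z_4).\tag{1}
$$
This is a sum over quadruples of sensors at the corners of a rectangle.

The motivation is as follows. For a unit-norm combination $M$ of centered SLFs, $\|MM^\top\|_F^2$ is of order $1/L$ for one emitter and $1/(RL)$ for an even mixture. There are about $d^4$ observed rectangles, and the resulting error in (1) has spectral norm about $R/d^2$. Single emitters should thus become visible when $d^2\gg RL$.

## IV. Optimization and Implementation

The inputs include $R,L$, the bounds $\chi,\mu,\gamma,\sigma$ of Section V, and an iteration count $T$. Set $m=\lfloor N/(\kappa T\log n)\rfloor$ and $D=\min(K,3R)$. Every estimate uses a new batch, which may be shared among candidates or emitters. The constant $\epsilon_0>0$ is small and depends only on $\chi$.

### A. Initialization

**Step 1 (whitening and centering).** Let $(\Sigma_D,U_D)$ be the top $D$ eigenpairs of $\frac1{2m}\sum_t(y_t-y_t')(y_t-y_t')^\top$, formed from two batches. Put
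$$
W=(\Sigma_D+\gamma^2I)^{-1/2}U_D^\top .
$$
Subtract a sample mean from $Wy_t$ to obtain $z_t^0$. Estimate its row means by $\hat u_i=d^{-1}\sum_{t:i_t=i}z_t^0$, and its column means $\hat u'_j$ likewise. In later batches, put $z_t=z_t^0-\hat u_{i_t}-\hat u'_{j_t}$.

**Step 2 (candidate spectra).** Form (1) from four copies of $\mathsf S(z)$. Find the nearest matrix $\widetilde\Phi\succeq0$, in spectral norm, whose two partial traces are $\preceq\kappa I/L$. Draw $\kappa(2D)^{1/\epsilon_0^4}\log n$ vectors from $N(0,\widetilde\Phi)$. Reshape each as a $D\times D$ matrix and list its top left singular vector. This rounding idea comes from [9], [10].

**Step 3 (initial SLFs).** Consider all signed sums of at most $\kappa/\epsilon_0^2$ listed vectors, with repetition, scaled by $\epsilon_0/\kappa$. For each resulting $w$ with $\|w\|\le\kappa$, form $H\,\mathsf S(z)[w]\,H$. Accept it if its singular values satisfy
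$$
\sigma_1\ge\frac1{\kappa\sqrt L},\qquad \sigma_{L+1}\le\frac{\kappa\epsilon_0}{\sqrt L}.
$$
Truncate the accepted matrices to rank $L$, cluster them by column space, and keep one matrix $S_0$ from each cluster.

### B. Refinement and Assembly

**Step 4 (refinement of each $S_0$).** Approximate the left and right singular matrices of $S_0$, in spectral norm, by the nearest $U,V$ with zero column sums and squared row norms at most $\kappa\mu L/n$. Put $\Xi_0=UV^\top/\sqrt L$ and
$$
\begin{aligned}
\mathbb F&=\{(F,G):\ \|F-S_0V\|,\ \|G-S_0^\top U\|\le\kappa\epsilon_0/\sqrt L\},\\
\mathbb T&=\{\Xi\text{ centered}:\ \|\Xi\|_F\le\kappa,\ \ \|n\Xi\|_{\max}\le\kappa\mu\sqrt L,\\
&\qquad\qquad\|\Xi S_0^\top\|_F+\|\Xi^\top S_0\|_F\le\kappa\epsilon_0/\sqrt L\}.
\end{aligned}
$$
A pair in $\mathbb F$ represents $\widehat S=F(U^\top F)^{-1}G^\top$, as in the generalized Nyström method [14]. Start from $(S_0V,S_0^\top U)$ with error bound $e=1$, and repeat the following $T$ times.

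1. For $w\in\mathbb R^D$ and $J\in\mathbb A$, let $\xi_t=\langle w,Wy_t\rangle-n(\widehat S+J)(\omega_t)$. With $\rho=e+\sigma/\gamma$, solve the convex program
$$
\begin{aligned}
\min_{w,J}\quad&\sup_{\Xi\in\mathbb T}|\langle\Xi,\mathsf S(\xi)\rangle|+|\langle\Xi_0,\widehat S+\mathsf S(\xi)-S_0\rangle|\\
\text{s.t.}\quad&\|w\|\le\kappa,\qquad m^{-1}\textstyle\sum_t\xi_t^2\le\kappa\rho^2 .
\end{aligned}\tag{2}
$$
2. Evaluate the solution's residuals $\xi'_t$ on a new batch. With $Y=\widehat S+\mathsf S(\xi')$, project $(HYV,HY^\top U)$ onto $\mathbb F$ in Frobenius norm.
3. Run these two operations $\kappa\log n$ times independently. Keep the pair with the smallest median distance to the others, and update $e$ by (12).

**Step 5 (assembly).** Clip the entries of each $n\widehat S_r$ at $\pm\kappa\mu\sqrt L$ and center the result. Stack the $\widehat S_r$ as rows and delete singular values below $1/\kappa$. Call the resulting matrix $\widehat{\mathbf S}$ and its row space $\mathbb V$.

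Regress $y_t/n$, frequency by frequency, on $\mathbb V\oplus\mathbb A$. Let $\widehat X^\circ\in\mathbb R^{K\times n^2}$ be the $\mathbb V$-component, and put $\widehat C=\widehat X^\circ\widehat{\mathbf S}^+$. Repeat the regression on a new batch, keep its $\mathbb A$-component, and project the spatially nonconstant part of that component onto $\mathrm{range}(\widehat C)$. Add the result to $\widehat X^\circ$ and multiply by $n$ to obtain $\widehat{\mathcal X}$.

## V. Recoverability Analysis

### A. Technical Preparations

Let $\widetilde A=HA/\sqrt n$, with dual basis $A^\sharp=\widetilde A(\widetilde A^\top\widetilde A)^{-1}$, and define $\widetilde B,B^\sharp$ likewise. The normalized centered SLFs are
$$
\widetilde S_r=HS_rH/n=\widetilde A_r\widetilde B_r^\top/\sqrt L .
$$
Let $s_\omega=(S_r(\omega))_{r\le R}$, with spatial mean $\bar s$.

**Assumption 1.** For some $\chi,\mu\ge1$ and $\gamma>0$:

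(a) The $RL$ singular values of each of $\widetilde A,\widetilde B$ lie in $[1/\chi,\chi]$. Also $\|A_r\|_F^2,\|B_r\|_F^2\le\chi^2nL$ and $\sigma_R(C)\ge\gamma$.

(b) The rows of $A_r,B_r,\sqrt nA_r^\sharp,\sqrt nB_r^\sharp$ have squared norm at most $\mu L$, and $\|s_\omega-\bar s\|^2\le\mu R$.

Part (a) quantifies the full-column-rank condition for BTD uniqueness [6]. Part (b) is an incoherence condition of the kind used in matrix completion [11].

**Assumption 2.** For some $\sigma_q\le\sigma\le\chi\gamma$:

(a) The fibers of $\mathcal E$ lie in a subspace of dimension at most $2R$ and have squared norm at most $\mu\sigma^2R$. Also $\|\mathcal E[w]\|\le\sigma\sqrt n\|w\|$ for all $w$.

(b) The pairs $(\omega_t,q_t)$ are i.i.d., and $\mathbb E[e^{\langle w,q_t\rangle}\mid\omega_t]\le e^{\sigma_q^2\|w\|^2/2}$.

(c) $\sigma_q+\sigma\sqrt{RL/n}\le\gamma/\kappa$.

For $\mathcal E=0$, this asks for $\lceil\log_2(1+\kappa\alpha/\gamma)\rceil$ bits per bin. When fixed spectra are sampled more finely, $\gamma$ grows like $\sqrt K$, so one bit eventually suffices.

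**Fact 1.** *Let $A,B$ have i.i.d. entries from a fixed bounded law of unit variance, and let $n/(RL)$ exceed a large constant. With probability $1-o(1)$, they satisfy Assumption 1 with constant $\chi$ and $\mu=O(\log n)$. Independent, zero-mean, $\sigma'$-sub-Gaussian fibers in a $2R$-dimensional subspace likewise satisfy Assumption 2(a), with $\sigma=O(\sigma')$.*

In particular, nonnegative factors are allowed. The proof is in Appendix A.

Define
$$
\theta(w)=(WC)^\top w,\qquad \mathcal P[w]=\sum_r\theta_r(w)\widetilde S_r,\qquad \mathcal N[w]=\mathcal E[W^\top w]/n .
$$
Put $\mathcal M[w]=\mathcal P[w]+H\mathcal N[w]H$ and $\Phi=\Psi(\mathcal M,\mathcal M)^\top\Psi(\mathcal M,\mathcal M)$. The main estimate, proved in Appendix C, is the following.

**Lemma 1.** *Under the conditions of Theorem 1, with high probability,*
$$
\|\widehat\Phi-\Phi\|\lessapprox\frac\eta L,\qquad\text{where }\ \eta^2=\frac Ld+\frac{RL}{d^2}.
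$$

### B. Recoverability in Polynomial Time

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda=(\mu\log n)^{k_0}$ for a suitable absolute constant $k_0$. Suppose $T\ge1$ and*
$$
\kappa\Lambda T\big(nL+n\sqrt{RL}+K\big)\le N\le n^2.\tag{3}
$$
*Put*
$$
\varepsilon=2^{-T}+\frac\sigma\gamma\sqrt{\frac{\Lambda T(nL+K)}N}.
$$
*The algorithm uses $(2R)^\kappa\,\mathrm{poly}(n)$ arithmetic operations. With probability at least $0.9$, after relabeling the emitters, there are scalars with $|\lambda_r|\asymp1$ such that*
$$
\max_r\|\widehat S_r-\lambda_r\widetilde S_r\|_F\lesssim\varepsilon,\qquad
\frac1R\sum_r\|\hat c_r-c_r/\lambda_r\|^2\lesssim\|C\|^2\varepsilon^2,
$$
$$
\frac{\|\widehat{\mathcal X}-\mathcal X\|_F^2}{n^2K}\lesssim\frac{R\|C\|^2}K\,\varepsilon^2 .
$$
*If running time is unrestricted, another estimator attains the same bounds with $n\sqrt{RL}$ removed from (3).*

The proof occupies Appendices B–F. Without noise, the sensor count grows only logarithmically in the inverse error. With noise and $\|C\|\asymp\gamma$, the statistical part of the mean squared error is $\sigma^2R(nL+K)/(NK)$, up to the factor $\Lambda T$. This is the noise level times the number of unknowns, divided by the number of scalar reports.

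**Remark 1.** The bound in [1] decays as $N^{-1/2}$, but it needs no conditioning assumptions and permits general model mismatch. Here the residual must be noise-like, and the exponent of the running time depends on $\chi$. Theorem 1 is a complexity result, and we do not claim that the algorithm is practical.

### C. Limits of Recoverability

Take $K=2R$ and $n\ge\kappa RL$. Consider the instances satisfying both assumptions with $q_t=0$, a large absolute constant $\chi$, and $\mu=\chi\log n$. Call an estimator *accurate* if, on each such instance,
$$
\|\widehat{\mathcal X}-\mathcal X\|_F^2\le\|\mathcal X\|_F^2/100
$$
with probability at least $0.9$. Lower bounds for these unquantized reports also apply after quantization.

We use a hidden-direction problem in the spirit of [15]. Each cell carries a vector $y_\omega\in\mathbb R^K$, and $N$ random cells are observed. Under $\mathsf Q$, the vectors are independent standard Gaussians. Under $\mathsf P$,
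$$
y_\omega=c\,\zeta_\omega+(I-cc^\top)g_\omega,\qquad
\zeta_{ij}=\frac1{\sqrt L}\sum_{l=1}^La_{il}b_{jl}|g_{ijl}|.\tag{4}
$$
Here $c$ is uniform on the unit sphere, the $a_{il},b_{jl}$ are random signs, the $g$'s are standard Gaussian, and all are independent.

**Theorem 2.** *Fix $\delta>0$ and let $n\to\infty$.*

*(a) No estimator is accurate when $N\le nL/4$.*

*(b) Suppose $n\le N\le n^{1-\delta}\sqrt{RL}$. Let $f$ depend arbitrarily on the locations and be a polynomial of degree at most $n^{\delta/5}$ in the reports. Then*
$$
|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le o(1)\,(\mathbb E_{\mathsf Q}f^2)^{1/2}.
$$

*(c) An accurate polynomial-time estimator with $N\le n^{1-\delta}\sqrt{RL}$ gives a polynomial-time test that distinguishes $\mathsf P$ from $\mathsf Q$ with constant advantage from at most $n^{1-\delta/2}\sqrt{RL}$ sensors.*

The proof is in Appendix G. If this detection problem is hard in the range given by (b), then the count $n(L+\sqrt{RL})$ is optimal for efficient estimators up to a factor $n^{o(1)}$.

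**Remark 2.** Low-degree bounds are standard evidence of hardness [16], but they do not prove it. The hard instances also have signed factors and noise comparable to the signal. Whether $n\sqrt{RL}$ is needed without noise remains open.

## VI. Conclusion

For incoherent, well-conditioned BTD maps, efficient blind SC needs a number of sensors that grows at most as the square root of the number of emitters. Rectangles of four sensors separate the spectra before a fully occupied slab can be completed. The lower bounds indicate that this growth is a computational cost, since unrestricted estimators avoid it.

## Appendix A: Tools and Proof of Fact 1

"With high probability" means with failure probability at most $n^{-\kappa}$. Constants in $\lesssim$ do not depend on $\epsilon_0$. Write $\varsigma=\sigma/\gamma\le\chi$. We have $RL<n$, $d\le n$ and $K\le m$. By (3), $\eta$ is small enough to absorb every factor hidden in $\lessapprox$.

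We use two standard inequalities. The first is the matrix Rosenthal inequality [17, Theorem A.1], after symmetrization and dilation. For $m\le n^2$ independent copies of a matrix $Z$ with dimensions polynomial in $n$, and $p=\kappa\log n$,
$$
\Big\|\sum_t(Z_t-\mathbb EZ)\Big\|_{L^p}\lessapprox\|m\mathbb EZZ^\top\|^{1/2}+\|m\mathbb EZ^\top Z\|^{1/2}+\|Z\|_{L^p}.\tag{5}
$$
The $L^p$ norms are those of the spectral norm. By Markov's inequality, the bound also holds with high probability.

The second follows from Grothendieck's inequality, symmetrization, and the sub-Gaussian maximal inequality over $4^n$ pairs of sign vectors, as in [13]. For scalar $\xi_t$,
$$
\mathbb E\sup_{\|n\Xi\|_{\max}\le1}|\langle\Xi,\mathsf S(\xi)-\mathbb E\mathsf S(\xi)\rangle|\lesssim\sqrt{\mathbb E\xi_t^2/d}.\tag{6}
$$
Both $\|\Xi\|_*$ and the entries of $n\Xi$ are bounded by $\|n\Xi\|_{\max}$.

Finally, let $P=\sum_r\theta_r\widetilde S_r=\widetilde A\,\mathrm{diag}(\theta_rI_L)\widetilde B^\top/\sqrt L$. Assumption 1(a) gives
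$$
\|P\|_F\asymp\|\theta\|,\qquad \|P\|\asymp\frac{\|\theta\|_\infty}{\sqrt L},\qquad \sigma_{L+1}(P)\asymp\frac{|\theta|_{(2)}}{\sqrt L},\tag{7}
$$
where $|\theta|_{(2)}$ is the second largest magnitude.

*Proof of Fact 1.* The singular value bounds for matrices with independent sub-Gaussian rows [18, Section 4.6] show that the sample covariance of the rows of $A$ is close to $I$. This remains true after deleting any row $a_i$.

By the Sherman–Morrison formula, row $i$ of $\sqrt nA^\sharp$ is a bounded multiple of $\Sigma_{-i}^{-1}(a_i-\bar a_{-i})$, where the covariance and mean omit row $i$. The vector $a_i-\mathbb Ea_i$ is sub-Gaussian and independent of $\Sigma_{-i}$, and $\|\bar a_{-i}-\mathbb Ea_i\|=O(1)$. All coordinates are therefore $O(\sqrt{\log n})$. The same holds for $B$, and Hoeffding's inequality gives this bound for the coordinates of $s_\omega-\bar s$.

For $\mathcal E$, apply a sub-Gaussian tail bound to each fiber, and to $u^\top\mathcal E[w]v$ over constant-radius nets of the three spheres. ∎

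## Appendix B: Whitening and Centering

**Whitening.** Clearly $\|W\|\le1/\gamma$, so
$$
\|\mathcal N[w]\|\le\varsigma\|w\|/\sqrt n.\tag{8}
$$
We show that all singular values of $WC$ are $\asymp1$ with high probability.

The row effects of $\sum_r\theta_rS_r/n$ have norm $\|\sum_r\theta_r\widetilde A_r\bar b_r\|/\sqrt L\lesssim\|\theta\|$, where $\bar b_r$ is the mean row of $B_r$. The column effects obey the same bound. With (7), this gives $\mathrm{Cov}(s_\omega)\asymp I$.

Write the matrix with columns $(y_t-y'_t)/\sqrt{2m}$ as $\mathbf Y=C\mathbf S+\mathbf E+\mathbf Q$. Then (5) gives $\mathbf S\mathbf S^\top\asymp I$ and $\|\mathbf E\|\lesssim\sigma$. A net argument gives $\|\mathbf Q\|\lesssim\sigma_q$, since $m\ge K$.

A combination of SLFs minus its mean has rank at most $RL+1$. Duality of the nuclear and spectral norms therefore gives $\|\mathbb E\,\mathbf E\mathbf S^\top\|\lesssim\sigma\sqrt{RL/n}$. By (5), the deviation of $\mathbf E\mathbf S^\top$ from its mean is $\lessapprox\sigma\sqrt{R/m}$.

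Let $\Pi=U_DU_D^\top$. Since $C\mathbf S+\mathbf E$ has rank at most $D$, we have $\|(I-\Pi)\mathbf Y\|\le\|\mathbf Q\|$. The identity
$$
C=(\mathbf Y-\mathbf E-\mathbf Q)\mathbf S^\top(\mathbf S\mathbf S^\top)^{-1}
$$
and Assumption 2(c) now give $\|(I-\Pi)C\|\le\gamma/2$. Thus $C'=U_D^\top C$ has least singular value at least $\gamma/2$. Since $\Sigma_D+\gamma^2I\preceq\kappa(C'C'^\top+\gamma^2I)$, inversion gives $(WC)^\top WC\succeq I/\kappa$. The same identity and $\|W\mathbf Y\|\le1$ give $\|WC\|\lesssim1$.

**Centering.** The error of the sample mean has squared norm $\lessapprox R/m\le1/d$. Hence $\mathbb Ez^0z^{0\top}\lesssim I$ and $\|z^0\|_{L^p}^2\lessapprox R$. Apply (5) to each $\hat u_i$, and to the matrix with rows $\hat u_i/\sqrt n$. Do the same for columns. With high probability,
$$
\mathbb E[z_t\mid\omega_t=(i,j)]=n\mathcal M(i,j,:)+f_i+f'_j,
$$
where
$$
\max_i\|f_i\|^2\lessapprox R/d,\qquad\Big\|\frac1n\sum_if_if_i^\top\Big\|\lessapprox1/d,\tag{9}
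$$
and likewise for $f'$. We condition on this event.

Let $\Sigma_\omega=\mathbb E[z_tz_t^\top\mid\omega_t=\omega]$ and $\Gamma_j=n^{-1}\sum_i\Sigma_{ij}$. By Assumption 1 and (8), every row and column of $n\mathcal M[w]$ has mean square $\lesssim\mu\|w\|^2$. Thus $\Gamma_j\lessapprox I+f'_jf_j'^\top$ in the semidefinite order, and (9) gives
$$
\mathrm{tr}\,\Sigma_\omega\lessapprox R,\qquad\|\Gamma_j\|\lessapprox1+\frac Rd,\qquad
\Big\|\frac1n\sum_j\Gamma_j\Big\|+\Big\|\frac1n\sum_j\Gamma_j\otimes\Gamma_j\Big\|\lessapprox1.\tag{10}
$$
The last bound uses $R/d^2\le1$. The same estimates hold for rows, and $\|z_t\|_{L^p}^2\lessapprox R$.

## Appendix C: Proof of Lemma 1

We iterate (5), following the approach to matrix chaos in [12].

**Reduction to five types.** Write each $\mathcal Z_a$ as the sum of $\mathcal M$, the tensor with fibers $(f_i+f'_j)/n$, and a zero-mean fluctuation. Call the first two terms *mean* and *error*, and expand (1).

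For $\tau=(i,j,h)$ with $h\le D$, let $\mathcal T_\tau$ have the single nonzero fiber $\Sigma_{ij}^{1/2}e_h/\sqrt{nd}$ at $(i,j)$. Let $\mathcal L$ be any linear map from tensors to matrices. Then (5) bounds $\mathcal L(\text{fluctuation})$ by three norms: those of the horizontal stack of the $\mathcal L(\mathcal T_\tau)$, of their vertical stack, and of $\mathcal L$ applied to one summand of $\mathsf S(z)$. Call that summand a *spike*. Each of the three matrices is linear in the remaining fluctuations, so the step can be repeated conditionally.

View $\Psi$ as a map from frequency pairs $(k,l)$ to row pairs $(i,i')$. A stack adds its index $\tau$ to the input or the output of its own factor $\Psi$. Call these types *in* and *out*. It remains to bound (1) for every assignment of the five types to its four arguments, except four means. The norm of each such matrix is at most the product of the norms of its two stacked factors.

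**Bounds for one factor.** For an argument, let $\mathsf a$ be its squared norm as a map $k\mapsto(i,j)$, and $\mathsf b$ its squared norm as a map $(k,j)\mapsto i$. In both, $\tau$ is placed on its prescribed side. A factor $\Psi$ is the composition of $l\mapsto(i',j)$ for one argument and $(k,j)\mapsto i$ for the other. Hence
$$
\|\Psi\|^2\le\min(\mathsf a_1\mathsf b_2,\ \mathsf a_2\mathsf b_1).
$$
Up to $\lessapprox$, we have the following bounds.

| Type | $\mathsf a$ | $\mathsf b$ |
|---|---|---|
| mean | $1$ | $1/L$ |
| error, in | $1/d$ | $R/d$ |
| out | $n/d$ | $1/d+R/d^2$ |
| spike | $R/d^2$ | $R/d^2$ |

These are justified as follows.

- *Mean.* The bound on $\mathsf a$ follows from (7) and (8). For unit $u$, $\sum_k\|u^\top P_k\|^2\lesssim\sum_r\|u^\top\widetilde A_r\|^2/L\lesssim1/L$. The residual adds $O(D\varsigma^2/n)=O(1/L)$. These bounds contain no logarithms and also hold for transposed slabs.
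- *Error.* Use (9), bounding $\mathsf b$ by the squared Frobenius norm.
- *In.* The two Gram matrices are diagonal, with entries $\mathrm{tr}\,\Sigma_{ij}/(nd)$ and $\sum_j\mathrm{tr}\,\Sigma_{ij}/(nd)$.
- *Out.* The Gram matrices are $\sum_j\Gamma_j/d$ and $\mathrm{diag}_j(\Gamma_j/d)$.
- *Spike.* Both quantities equal $\|z_t\|^2/d^2$. Different spikes are independent.

Since $1/d+R/d^2=\eta^2/L$, the table gives $\|\Psi\|^2\lessapprox\eta^2/L$ for every pair except (mean, mean) and (out, out). The former gives $1/L$. This settles all assignments with no (out, out) factor.

**An (out, out) factor.** Suppose the first factor has this type. Its indices $(\tau,\tau')$ lie in a common grid column and determine $(i,i')$. The whole matrix therefore factors as $(Q\otimes I)\,B'$, where:

- $Q$ has as columns the Kronecker products of the fibers of $\mathcal T_\tau$ and $\mathcal T_{\tau'}$;
- $B'$ is block diagonal in $(\tau,\tau')$, and each block is the second factor with $(i,i')$ fixed.

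By (10), $\|Q\|^2=\|\sum_j\Gamma_j\otimes\Gamma_j\|/d^2\lessapprox n/d^2$.

At one cell, a mean or error has squared Frobenius norm $\lessapprox R/n^2$, and a stack has $\lessapprox R/(nd)$. This bounds the squared Frobenius norm of a block of $B'$ in three cases.

- If both arguments are means or errors, summing over $j$ gives $\lessapprox R^2/n^2$.
- If there is a stack and no spike, different $j$ occupy different coordinates, giving $\lessapprox R^2/(nd^2)$.
- If there is exactly one spike, only one $j$ contributes, giving $\lessapprox R^2/(nd^3)$.

After multiplication by $n/d^2$, these become $R^2/(nd^2)$, $R^2/d^4$ and $R^2/d^5$. All are at most $\eta^2/L^2$, because $RL<n$.

With two spikes, only one pair $(i,i')$ contributes. Its block has squared norm $\lessapprox R^2/d^4$, and the corresponding columns of $Q$ have total squared norm $\lessapprox R^2/(nd^2)\le1$. The same bound follows. ∎

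## Appendix D: Initialization

**Lemma 2.** *With high probability, Step 3 returns exactly one centered rank-$L$ matrix $S_0$ for each $r$, and $\|S_0-\lambda\widetilde S_r\|\lesssim\epsilon_0/\sqrt L$ for some $|\lambda|\asymp1$.*

*Proof.* The quadratic form of either partial trace of $\Phi$ at $w$ is
$$
\sum_l\|\mathcal M[w]M_l^\top\|_F^2\le\|\mathcal M[w]\|_F^2\,\Big\|\sum_lM_l^\top M_l\Big\|\lesssim\|w\|^2/L .
$$
So $\Phi$ is feasible in Step 2. Lemma 1 and (3) then give $\|\widetilde\Phi-\Phi\|\le\epsilon_0^4/L$.

*Every spectrum is listed.* Fix $r$ and write $\bar c_r=Wc_r$. Let
$$
v=\Psi(\mathcal M,\mathcal M)^\top\mathrm{vec}\big(A_r^\sharp A_r^{\sharp\top}/\sqrt L\big).
$$
For unit $w$, the matrix $A_r^{\sharp\top}\mathcal M[w]$ equals $\langle\bar c_r,w\rangle\widetilde B_r^\top/\sqrt L$ up to Frobenius error $O(\sqrt{L/n})$, by (8). Hence, in spectral norm,
$$
\sqrt L\,\mathrm{mat}(v)=\beta_r\bar c_r\bar c_r^\top+O(\epsilon_0^2),\qquad\beta_r=\|\widetilde B_r\|_F^2/L\asymp1 .
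$$
Moreover $vv^\top\preceq\kappa\Phi\preceq\kappa(\widetilde\Phi+\epsilon_0^4I/L)$. It follows that $v=\widetilde\Phi^{1/2}h+\epsilon_0^2h'/\sqrt L$ for some $h,h'$ of norm $O(1)$. Thus $\sqrt L\,\mathrm{mat}(\widetilde\Phi^{1/2}h)$ also equals $\beta_r\bar c_r\bar c_r^\top+O(\epsilon_0^2)$.

Decompose a standard Gaussian vector as $g=xh/\|h\|+g_\perp$. The partial trace constraints, the matrix Khintchine inequality and Jensen's inequality give
$$
\mathbb E\|\mathrm{mat}(\widetilde\Phi^{1/2}g_\perp)\|\lesssim\sqrt{\log(2D)/L}.
$$
With probability at least $1/2$, the norm is at most twice its mean. Independently, $x\ge\sqrt{\log(2D)}/\epsilon_0^2$ with probability at least $(2D)^{-1/\epsilon_0^4}$.

On both events, $\mathrm{mat}(\widetilde\Phi^{1/2}g)$ is a multiple of $\beta_r\bar c_r\bar c_r^\top+O(\epsilon_0^2)$. Its top left singular vector is within $O(\epsilon_0^2)$ of $\pm\bar c_r/\|\bar c_r\|$. With high probability, the list contains such a vector for every $r$.

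*Short sums isolate an emitter.* Choose $w_r$ with $\theta(w_r)=e_r$ and $\|w_r\|\lesssim1$, and start from $w=0$. While $\|\theta(w)-e_r\|_\infty>\epsilon_0$, some signed listed vector $a$ satisfies $\langle a,w_r-w\rangle\ge\beta:=\epsilon_0/\kappa$. Adding $\beta a$ reduces $\|w_r-w\|^2$ by at least $\beta^2$. The process stops after $O(\epsilon_0^{-2})$ steps, at a candidate of Step 3.

*Screening.* By (5), (8) and (10), all candidates satisfy
$$
\|H\,\mathsf S(z)[w]\,H-\mathcal P[w]\|\lessapprox\eta/\sqrt L .
$$
By (7), the candidate just constructed is accepted. Conversely, every accepted candidate has one coefficient of magnitude $\asymp1$, with all others $O(\epsilon_0)$. Its truncation satisfies the claimed bound.

By Wedin's theorem, the column space of the truncation is $O(\epsilon_0)$-close to that of the corresponding $\widetilde A_r$. These $R$ spaces are separated by constant angles, so the clustering is correct. ∎

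## Appendix E: Refinement

**Lemma 3.** *From an initial matrix as in Lemma 2, Step 4 returns, with high probability, $\widehat S$ such that $\|\widehat S-\lambda_r\widetilde S_r\|_F\lesssim\varepsilon$ and $|\lambda_r|\asymp1$.*

*Proof.* Suitably rotated orthonormal bases of the ranges of $\widetilde A_r,\widetilde B_r$ are feasible choices of $U,V$. Hence $U,V$ are $O(\epsilon_0)$-close to the singular matrices of $S_0$. In particular,
$$
\langle\Xi_0,S_0\rangle\asymp1,\qquad\|\Xi_0\|_*\lesssim\sqrt L,\qquad\|n\Xi_0\|_{\max}\lesssim\mu\sqrt L .
$$
Define $S_*=\lambda_r\widetilde S_r$ by $\langle\Xi_0,S_*-S_0\rangle=0$. Then $\|S_*-S_0\|\lesssim\epsilon_0/\sqrt L$. The pair $(F_*,G_*)=(S_*V,S_*^\top U)$ lies in $\mathbb F$ and represents $S_*$.

*Local geometry.* Suppose the current pair is within Frobenius distance $e$ of $(F_*,G_*)$. Write $Q=U^\top F$ and $Q_*=U^\top F_*$. On $\mathbb F$ we have $\|F\|,\|G\|\lesssim L^{-1/2}$ and $\|Q^{-1}\|\lesssim\sqrt L$. For $\Xi\in\mathbb T$, we also have $\|\Xi G_*\|_F,\|\Xi^\top F\|_F\lesssim\epsilon_0/\sqrt L$. Apply these bounds to
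$$
S_*-\widehat S=(F_*-F)Q_*^{-1}G_*^\top+F(Q_*^{-1}-Q^{-1})G_*^\top+FQ^{-1}(G_*-G)^\top .
$$
This gives
$$
\|S_*-\widehat S\|_F\lesssim e,\qquad\sup_{\Xi\in\mathbb T}|\langle\Xi,S_*-\widehat S\rangle|\lesssim\epsilon_0e.\tag{11}
$$

*The truth has a small objective.* Let $\eta'$ be $\sqrt{L/d}$ times a sufficiently large factor of the kind hidden in $\lessapprox$. Choose $w_*$ of norm $O(1)$ with $\theta(w_*)=\lambda_re_r$, and let $J_*$ be the additive part of $\mathcal X[W^\top w_*]/n$.

At this point, $\mathbb E\xi_t^2\lesssim\rho^2$ and $\mathbb E\mathsf S(\xi)=S_*-\widehat S+\mathcal N[w_*]$. By (6) and Markov's inequality, with probability $0.99$ the point is feasible and its sampling errors against $\mathbb T\cup\{\Xi_0\}$ are $\lesssim\eta'\rho$. By (8) and (11), its objective value is then $\lesssim\epsilon_0e+\eta'\rho$.

*The minimizer does not overfit.* Let $(\hat w,\widehat J)$ solve (2). Its residuals differ from those at the truth by
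$$
nX'(\omega_t)+\langle\hat w-w_*,\nu_t\rangle,\qquad \nu_t=W(\mathcal E(\omega_t,:)+q_t),
$$
where $X'$ lies in $\mathbb W=\mathrm{span}\{\widetilde S_s\}\oplus\mathbb A$.

Let $\psi(\omega)$ be $n$ times the vector of values at $\omega$ of an orthonormal basis of $\mathbb W$. Then $\mathbb E\psi\psi^\top=I$ and $\|\psi\|^2\lesssim n+\mu R$. By (5), the empirical second moment of $\psi$ is $\succeq I/2$, and that of $\nu_t$ is $\preceq\kappa\varsigma^2I$. Feasibility therefore forces $\|X'\|_F\lesssim\rho$. The minimizer's residual on a new sample thus has mean square $\lesssim\rho^2$.

For $s\ne r$, let $\Xi_s=A_s^\sharp B_s^{\sharp\top}/\sqrt L$. It satisfies $\langle\Xi_s,\widetilde S_{s'}\rangle=\mathbf 1\{s=s'\}$ and annihilates $S_*$ on both sides, so $\Xi_s\in\mathbb T$.

For $\Xi_0$ and each $\Xi_s$, apply (5) to the vectors $n\Xi(\omega_t)\psi(\omega_t)$ and $n\Xi(\omega_t)\nu_t$. Their sample means deviate by $\lessapprox d^{-1/2}$ and $\lessapprox\varsigma d^{-1/2}$, respectively. Consequently, the sampling error against these fixed matrices is $\lesssim\eta'\rho$ at the minimizer as well.

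*Contraction.* The bound on the objective, (8) and (11) now give $|\theta_s(\hat w)|\lesssim\epsilon_0e+\eta'\rho$ for $s\neq r$. The $\Xi_0$ term, together with (7) and $\|\Xi_0\|_*\lesssim\sqrt L$, gives the same bound for $|\theta_r(\hat w)-\lambda_r|$. Hence
$$
\|\mathcal P[\hat w]-S_*\|\lesssim(\epsilon_0e+\eta'\rho)/\sqrt L .
$$
Since $HJV=0$ for $J\in\mathbb A$, the mean of $HYV$ is within Frobenius distance $O(\epsilon_0e+\eta'\rho)$ of $F_*$. Its total variance is $\lesssim(m/d^2)\rho^2\mu L/n=\mu L\rho^2/d$. The same holds for $HY^\top U$, and projection does not increase the error.

One run therefore has error $O(\epsilon_0e+\eta'\rho)$ with probability at least $0.9$. With high probability most runs succeed, and the median rule loses a factor of at most three. For small $\epsilon_0$ and $\eta'$, a valid new error bound is
$$
e\leftarrow e/2+\kappa\eta'\varsigma.\tag{12}
$$
Iterating and using (11) proves the lemma. ∎

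## Appendix F: Proof of Theorem 1

### 1) The polynomial-time estimator

Lemmas 2 and 3 give the SLF bound. Clipping and centering preserve it, since the targets are centered and obey the clipping bound.

Let $\mathbf S_*$ have rows $\lambda_r\mathrm{vec}(\widetilde S_r)^\top$, and put $C_*=C\,\mathrm{diag}(1/\lambda_r)$. The centered part of $\mathcal X/n$ is $C_*\mathbf S_*$, and the singular values of $\mathbf S_*$ are $\asymp1$. By Mirsky's inequality, Step 5 deletes $O(R\varepsilon^2)$ singular values. Therefore
$$
\|\widehat{\mathbf S}-\mathbf S_*\|_F^2+\|I-\widehat{\mathbf S}\widehat{\mathbf S}^+\|_F^2\lesssim R\varepsilon^2.\tag{13}
$$

Define $\psi$ for $\mathbb V\oplus\mathbb A$ as in Appendix E. Clipping and truncation give $\|\psi\|^2\lessapprox RL+n\lesssim n$. By (5), its empirical second moment is $\succeq I/2$. Write $\mathsf e=R\|C\|^2\varepsilon^2$. The regression errors have four sources.

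- *Approximation.* By (13), the squared distance of $\mathcal X/n$ from the regression space is $\lesssim\mathsf e$.
- *Projection of the residual.* View $\mathcal E/n$ as a $K\times n^2$ matrix $E$, so that $\|E\|\le\sigma$. Its projection on $\mathbb A$ has squared norm $\lesssim R\sigma^2/n$. Its projection on $\mathbb V$ has squared norm $\lesssim\|E\widehat{\mathbf S}^\top\|_F^2\lesssim R\sigma^2(L/n+\varepsilon^2)$, by (13) and $\|\widetilde S_r\|_*\lesssim\sqrt L$.
- *Sampling the misfit.* The part of $(\mathcal X+\mathcal E)/n$ orthogonal to the regression space has squared norm $\lesssim\mathsf e+R\sigma^2$. Its empirical correlation with $\psi$ has mean zero and mean square $\lessapprox(\mathsf e+R\sigma^2)/d$.
- *Quantization.* Given the locations, its contribution has covariance $\preceq2\sigma^2I/m$. The retained components have total dimension at most $KR+K+2nR$.

Each contribution is $O(\mathsf e)$ in expectation. By Markov's inequality, all are $O(\mathsf e)$ with probability at least $0.95$. In particular, $\|\widehat X^\circ-C_*\mathbf S_*\|_F^2\lesssim\mathsf e$, and (13) gives $\|\widehat C-C_*\|_F^2\lesssim\mathsf e$.

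By Appendix B, the nonconstant additive part of $\mathcal X/n$ is $C_*Z$ with $\|Z\|\lesssim1$. Projecting it onto $\mathrm{range}(\widehat C)$ adds squared error at most $\|(C_*-\widehat C)Z\|_F^2\lesssim\mathsf e$. This proves the map bound.

Step 3 has at most $(2R\log n)^\kappa$ candidates. Everything else is linear algebra or a semidefinite program of polynomial size, for which accuracy $2^{-T}/\mathrm{poly}(n)$ suffices. This gives the running time.

### 2) Unrestricted computation

Whitening, global centering, and Steps 4 and 5 do not use $d^2\gg RL$. It suffices to replace Steps 2 and 3.

Let $|Y|_\diamond$ be the supremum of $\langle\Xi,Y\rangle$ over centered $\Xi$ with $\|n\Xi\|_{\max}\le\kappa\mu\sqrt L$ and $\|\Xi\|_*\le\kappa\sqrt L$. By (7) and the dual matrices $\Xi_s$, we have $|\mathcal P[w]|_\diamond\asymp\|\theta(w)\|_\infty$.

Take an $\epsilon_0$-net of the ball $\|w\|\le\kappa$. For each net point, form $Y_w$ by applying $\mathsf S$ to $\langle w,z_t^0\rangle$, clipped at $\pm\mu\sqrt L/\epsilon_0$. The clipping bias in $|\cdot|_\diamond$ is $O(\epsilon_0)$. By (6), McDiarmid's inequality and a union bound, the sampling error is $\lessapprox\sqrt{L/d}+L\sqrt{R/m}\lesssim\sqrt{L/d}$. Hence $|Y_w-\mathcal P[w]|_\diamond\lesssim\epsilon_0$ throughout the net.

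Keep $w$ if $|Y_w|_\diamond\ge1/\kappa$ and $Y_w$ is within $\kappa\epsilon_0$, in this seminorm, of a matrix of rank at most $L$. A neighbor of every $w_r$ is kept. Conversely, test a kept point against
$$
[A_r^\sharp,A_s^\sharp]\,O\,[B_r^\sharp,B_s^\sharp]^\top/\sqrt L,\qquad\|O\|\le1 .
$$
The nuclear-norm Eckart–Young theorem gives $\min(|\theta_r|,|\theta_s|)\lesssim\epsilon_0$ for all $r\ne s$, so the point isolates one emitter. Two points isolate the same emitter exactly when $|Y_w-\lambda Y_{w'}|_\diamond\le\kappa\epsilon_0$ for some bounded $\lambda$. Select one point per emitter.

For a selected $w$, the variance of $\langle w,z_t^0\rangle$ within any row or column is $O(\mu)$. The row and column medians of a new batch are therefore within $O(\sqrt\mu)$ of the corresponding means. After subtracting them, all row and column second moments are $O(\mu)$.

On another batch, clip these residuals at $\pm\sqrt d$, apply $\mathsf S$, and center. The Schur test bounds the bias, and (5) bounds the fluctuation, both by $\lessapprox d^{-1/2}$ in spectral norm. The rank-$L$ truncation thus satisfies the conclusion of Lemma 2. ∎

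## Appendix G: Proof of Theorem 2

### 1) Part (a)

Take $A,B$ with independent sign entries, $c_r=e_r$, and standard Gaussian $\mathcal E$. By Fact 1, the instance is admissible with probability $1-o(1)$. With the same probability, the singular values of each $B_r/\sqrt n$ lie in $[0.9,1.1]$.

Reveal $B$, and regress the slabs of an accurate estimate on it. This gives $\|\widehat A-A\|_F^2\le0.02\,nRL$ with probability at least $0.8$. The expected fraction of wrong signs is then at most $0.22$.

However, given all other factor entries, the two values of one entry of $A$ give data laws with Kullback–Leibler divergence at most $2N/(nL)\le1/2$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. This is a contradiction.

### 2) Part (b)

Put $d=N/n\ge1$. Let $h_k=\mathrm{He}_k/\sqrt{k!}$ be the orthonormal Hermite polynomials. Under (4),
$$
\mathbb E[h_\alpha(y_\omega)\mid c,\zeta]=\sqrt{|\alpha|!/\alpha!}\;c^\alpha h_{|\alpha|}(\zeta_\omega)
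$$
for each multi-index $\alpha$. Expand $f$ in this basis, conditionally on the locations. By Cauchy–Schwarz, the square of the best constant in (b) is at most
$$
\sum_{1\le k\le n^{\delta/5}}\mathbb E\langle c,c'\rangle^k\sum_{\sum_\omega k_\omega=k}\Pr(\mathrm{supp}(k_\omega)\text{ is observed})\Big(\mathbb E\prod_\omega h_{k_\omega}(\zeta_\omega)\Big)^2,\tag{14}
$$
where $c'$ is an independent copy of $c$. We have $\mathbb E\langle c,c'\rangle^k\le(k/K)^{k/2}$.

Regard $(k_\omega)$ as a bipartite multigraph with $k$ edges. Let $\beta_j=\mathbb E\,\mathrm{He}_j(|g|)$. Then $|\beta_j|\le\sqrt{j!}$, and $\beta_j=0$ for even $j>0$.

By the Hermite addition formula, $\mathbb E\prod_\omega\mathrm{He}_{k_\omega}(\zeta_\omega)$ is $L^{-k/2}$ times a sum over colorings of the $k$ edges with $L$ colors. A coloring with multiplicities $k_{ijl}$ contributes
$$
\mathbb E\prod_{i,j,l}\beta_{k_{ijl}}(a_{il}b_{jl})^{k_{ijl}} .
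$$
This vanishes unless every positive $k_{ijl}$ is odd and every vertex has even degree in each color. In that case, each used color contains a cycle and hence at least four edges. The support also has minimum degree at least two.

There are at most $k^kL^{k/4}$ such colorings, and each contributes at most $\prod_\omega\sqrt{k_\omega!}$ in magnitude. The squared expectation in (14) is thus at most $k^{2k}L^{-k/2}$.

There are at most $k^{2k}$ shapes of multigraphs. A contributing shape with $v$ vertices and $e$ distinct edges has $v\le e\le k$. Its placements have total observation probability at most $n^v(d/n)^e\le d^k$. Therefore (14) is at most
$$
\sum_{1\le k\le n^{\delta/5}}\Big(\frac{k^{9/2}d}{\sqrt{KL}}\Big)^k\le\sum_{k\ge1}n^{-\delta k/10}=o(1).
$$

### 3) Part (c)

By (a), we may assume $N\ge nL/4$, which forces $R\ge n^{2\delta}/16$.

*Building an instance.* Draw a uniformly random orthonormal family $u_2,\dots,u_R$, and let $\Pi$ project onto its orthogonal complement. Under $\mathsf P$, put $t_1=\|\Pi c\|$ and $u_1=\Pi c/t_1$. Then $(u_1,\dots,u_R)$ is a uniform orthonormal family, independent of $t_1$. The coordinate of $\Pi y_\omega$ along $u_1$ is $t_1\zeta_\omega+\sqrt{1-t_1^2}\,g$. Its other coordinates in the range of $\Pi$ are independent standard Gaussians.

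For $r\ge2$, draw independent copies $t_r$ of $t_1$ and $\zeta^r$ of the field $\zeta$. Give the estimator
$$
y'_\omega=\Pi y_\omega+\sum_{r\ge2}u_r\big(t_r\zeta_\omega^r+\sqrt{1-t_r^2}\,g_\omega^r\big)
$$
at the first $N$ locations. Under $\mathsf P$, this is a BTD instance with sign factors, spectra $c_r=\sqrt{2/\pi}\,t_ru_r$, and independent $O(1)$-sub-Gaussian residual fibers. Its emitters are exchangeable. All $t_r^2$ concentrate near $1/2$, so Fact 1 makes the instance admissible with probability $1-o(1)$.

*Extracting a correlation.* Set the estimate to zero on the cells already observed. These cells carry an $o(1)$ fraction of the energy of $\mathcal X$, since $N=o(n^2)$. Normalize the result to obtain $\mathcal X'$ with $\|\mathcal X'\|_F=n$, and put
$$
p_r=n^{-2}\langle\mathcal X',S_r\circ c_r\rangle .
$$
With probability at least $0.8$, accuracy gives $\sum_rp_r\gtrsim\sqrt R$, while orthogonality of the components gives $\sum_rp_r^2\lesssim1$. A constant fraction of the $p_r$ then exceed $\beta/\sqrt R$, for a constant $\beta>0$. By exchangeability, $p_1\ge\beta/\sqrt R$ with probability bounded away from zero.

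*The test.* Average $\langle\mathcal X'(\omega,:),\Pi y_\omega\rangle$ over $N\log^2n$ further locations. Condition on the first sample and the latent factors. The mean of this average is $p_1$ under $\mathsf P$ and zero under $\mathsf Q$.

Since $\max_\omega S_1(\omega)^2=O(\log n)$ with probability $1-o(1)$, the variance in both cases is $O(1/(N\log n)+n^{-2})=o(1/R)$. Declare $\mathsf P$ if the average exceeds $\beta/(2\sqrt R)$. Declare $\mathsf Q$ otherwise, including when the estimator exceeds its time bound or the normalization is undefined. This test declares $\mathsf P$ with probability $o(1)$ under $\mathsf Q$, and with probability bounded away from zero under $\mathsf P$. ∎
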